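# VISCOSITY APPROXIMATION OF MULTI-BLOCK ALTERNATING CQ ALGORITHMS: A SHARP CONTRACTION THRESHOLD FOR EXACT PROJECTIONS AND A COUNTEREXAMPLE FOR RELAXED ONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity alternating CQ algorithm for the split equality problem $\sum_{j=1}^mA_jx_j=b$, $x_j\in C_j$, in Hilbert spaces. For exact projections, constant step sizes, and slowly vanishing viscosity parameters, we determine the exact range of contraction constants $\beta$ that guarantees strong convergence. For the step size $1/\max_j\|A_j\|^2$, this range is $\beta<\sin(\pi/m)$. With half-space relaxation and three blocks, no such range exists. For all positive step sizes with sum at most one, we construct a problem in $\mathbb R^9$, with operators of norm one, on which the relaxed algorithm can diverge exponentially for every contraction and all sufficiently small viscosity parameters. Finally, on consistent problems, a symmetric sweep restores strong convergence of the relaxed algorithm for all $m$ and all $\beta<1$, under step size bounds independent of $m$.

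**Keywords.** Alternating CQ algorithm; Gauss–Seidel method; Split equality problem; Subgradient projection; Viscosity approximation method.

## 1. Introduction

The split equality problem (SEP) of Moudafi [13] asks for $x\in C$ and $y\in Q$ with $Ax=By$. Its version for $m\ge2$ blocks is to find $x_j\in C_j$, $j=1,\dots,m$, such that

$$A_1x_1+\dots+A_mx_m=b. \tag{1.1}$$

Here $H_0,\dots,H_m$ are real Hilbert spaces, each $C_j\subset H_j$ is nonempty, closed, and convex, each $A_j:H_j\to H_0$ is bounded and linear, and $b\in H_0$.

An alternating method updates the blocks one after another, each time using the current residual

$$r_j^n=\sum_{l<j}A_lx_l^{n+1}+\sum_{l\ge j}A_lx_l^n-b.$$

For the two-block SEP, Moudafi [13] proved weak convergence of the alternating CQ algorithm

$$x_j^{n+1}=P_{C_j}(x_j^n-\gamma A_j^*r_j^n) \tag{1.2}$$

when $0<\gamma<1/\max_j\|A_j\|^2$. For level sets $C_j=\{c_j\le0\}$, he showed in [14] that $C_j$ may be replaced by the half-space

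$$C_{j,n}=\{y\in H_j: c_j(x_j^n)+\langle\xi_j^n,y-x_j^n\rangle\le0\},\qquad \xi_j^n\in\partial c_j(x_j^n). \tag{1.3}$$

Whenever (1.3) is used, $c_j$ is assumed to be convex and subdifferentiable, with $\partial c_j$ bounded on bounded sets.

Gao and Liu [7] obtained strong convergence by adding a fixed anchor. Zhang, Zhang, and Wang [21] replaced the anchor by contractions, following the viscosity method of [15]. With a constant relaxation parameter $\rho$, their algorithm reads

$$\begin{cases}w_j^n=x_j^n-\mu(x_j^n-P_{C_{j,n}}x_j^n)-\gamma A_j^*r_j^n,\\ x_j^{n+1}=\alpha_nf_j(x^n)+(1-\alpha_n)w_j^n,\end{cases} \tag{1.4}$$

where $\mu=(1-\rho)(1-\tau)$ and $\gamma=(1-\rho)\tau$ with $\rho,\tau\in(0,1)$. They proved strong convergence for $m=2$ and suitably small $\tau$, when each $f_j$ is a contraction of its own block with constant $\beta<1/\sqrt2$. The same bound on $\beta$ appears in [11].

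Two questions arise. Does the method work for more than two blocks? Can a bound on $\beta$ ever be necessary? For a nonexpansive mapping it is not: Suzuki [18] showed that convergence with fixed anchors implies convergence with every contraction. We prove that an alternating sweep behaves differently. Suppose that $\gamma\|A_j\|^2\le\theta<2$ for all $j$, and put

$$\beta_*=\Big[1+\Big(\frac{\theta}{2-\theta}\Big)^2\cot^2\frac\pi m\Big]^{-1/2}. \tag{1.5}$$

Then $\beta_*=1$ if $m=2$, and $\beta_*=\sin(\pi/m)$ if $\theta=1$. Our results are as follows.

(i) With exact projections, $\theta+\mu<2$, and slowly vanishing $\alpha_n$, algorithm (1.4) converges strongly whenever $\beta<\beta_*$. So does a viscosity version of (1.2). Theorem 3.2 proves this for all solvable least-squares problems with separable convex terms.

(ii) For every $m\ge3$ and $\theta\in(0,2)$, convergence can fail as soon as $\beta\ge\beta_*$ (Theorem 3.3).

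(iii) With the half-spaces (1.3), $m=3$, and $\|A_j\|=1$, algorithm (1.4) can diverge exponentially for all $\mu,\gamma>0$ with $\mu+\gamma\le1$. This happens for every contraction, provided that the $\alpha_n$ are small (Theorem 3.5).

(iv) If (1.1) is consistent and $\mu<1-\theta/2$, a symmetric version of (1.4) converges strongly for every $m$ and every $\beta<1$ (Theorem 3.7).

The condition on $\alpha_n$ in (i) is stronger than the usual requirements $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and we do not claim that it is optimal.

Algorithm (1.2) is a cyclic block projected gradient method. Earlier results on cyclic block methods include rates for the objective values [3], convergence of bounded iterates under the Kurdyka–Łojasiewicz property [4], and convergence of the iterates for two blocks or pairwise quadratic couplings [1, 6]. Selection of a solution by randomly chosen blocks is studied in [8]. We know of no earlier threshold of the form (1.5). The failure of three-block ADMM [5] is a precedent for (iii). That failure already occurs for linear equations, whereas ours is caused by the half-spaces.

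The proof of (i) adds a multiple of the energy inequality to a distance inequality. This device comes from Popov's stability criterion [16]; see [10] for related uses in optimization. The cotangent comes from the finite Fourier computation behind the isoperimetric inequality for polygons [17]. Result (iv) combines the classical symmetric Gauss–Seidel factorization (see [12]) with an argument of hybrid steepest descent type [20].

## 2. Preliminaries

Let $H=H_1\times\dots\times H_m$ carry the product inner product, and let $Ax=\sum_jA_jx_j$. We write $\Delta y_n=y_{n+1}-y_n$ and $[t]_+=\max\{t,0\}$. The complex plane is regarded as a real Hilbert space.

**Definition 2.1.** (i) A mapping $f=(f_1,\dots,f_m):H\to H$ is a *$\beta$-contraction*, where $\beta\in[0,1)$, if $\|f(x)-f(y)\|\le\beta\|x-y\|$ for all $x,y\in H$.

(ii) For a proper lower semicontinuous convex function $g$, $\operatorname{prox}_g(y)$ is the unique point $x$ with $y-x\in\partial g(x)$.

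Let $\Omega\subset H$ be nonempty, closed, and convex, and let $f$ be a contraction. The fixed point $x^*$ of $P_\Omega f$ is the unique solution in $\Omega$ of the variational inequality

$$\langle x^*-f(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\Omega. \tag{2.1}$$

Throughout, $p=x^*-f(x^*)$.

**Lemma 2.2.** [2, Theorem 18.15] *If $h:H\to\mathbb R$ is convex and $\nabla h$ is $\mu$-Lipschitzian, then*

$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\tfrac1{2\mu}\|\nabla h(x)-\nabla h(y)\|^2,\qquad\forall x,y\in H.$$

**Lemma 2.3.** [19] *Let $y_n\ge0$, $t_n\in(0,1)$, and $\sum t_n=\infty$. If $y_{n+1}\le(1-t_n)y_n+o(t_n)$, then $y_n\to0$.*

**Lemma 2.4.** *Let $x^*$ solve (2.1), and let $x^n\in H$, $\varphi_n\ge0$, and $0<\sigma_n\to0$. Suppose that every weak limit of a subsequence of $\{x^n\}$ along which $\varphi_n\to0$ lies in $\Omega$. Put $U_n=\|x^n-x^*\|^2+\varphi_n/\sigma_n$. Then*

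$$[-\langle p,x^n-x^*\rangle]_+=o(1+U_n).$$

*Proof.* Otherwise $\langle p,x^n-x^*\rangle\le-\varepsilon(1+U_n)$ along a subsequence, for some $\varepsilon>0$. Along it, $\varepsilon(1+U_n)\le\|p\|\sqrt{U_n}$, so $U_n$ is bounded. Hence $x^n$ is bounded and $\varphi_n\to0$ there. A weak cluster point $\bar x$ then lies in $\Omega$ and satisfies $\langle p,\bar x-x^*\rangle\le-\varepsilon$, contrary to (2.1). □

Define the sweep operator $M:H\to H$ and two constants by

$$(Mx)_j=x_j+A_j^*\sum_{l<j}A_lx_l,\qquad a=1-\frac\theta2,\qquad s=\frac\theta2\cot\frac\pi m.$$

Then $M$ is invertible and $\beta_*=a/\sqrt{a^2+s^2}$.

**Lemma 2.5.** *Suppose that $\|A_j\|^2\le\theta<2$ for all $j$. Then*

$$M=D+\tfrac12A^*A+S+R^*A-A^*R, \tag{2.2}$$

*where $R:H\to H_0$ is bounded and linear, $D=D^*\ge aI$, $S^*=-S$, and $\|S\|\le s$. In particular, $M+M^*=2D+A^*A$.*

*Proof.* Put $J_{jl}=\frac12\operatorname{sgn}(j-l)-\frac{j-l}m$ and

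$$(Dx)_j=x_j-\tfrac12A_j^*A_jx_j,\qquad (Sx)_j=A_j^*\sum_lJ_{jl}A_lx_l,\qquad Rx=\sum_l\frac lmA_lx_l.$$

The number $\frac12-\frac12\delta_{jl}+J_{jl}+\frac jm-\frac lm$ equals $1$ for $l<j$ and $0$ otherwise. This gives (2.2).

The matrix $J$ is skew-symmetric and circulant: $J_{jl}=\frac12-\frac rm$ when $j-l\equiv r\pmod m$ and $1\le r<m$. The vectors $y_k=m^{-1/2}(e^{-2\pi ijk/m})_{j=1}^m$, $0\le k<m$, therefore form an orthonormal eigenbasis. The eigenvalue for $k=0$ is zero. For $k\ge1$ and $\omega=e^{2\pi ik/m}$, it is

$$\sum_{r=1}^{m-1}\Big(\frac12-\frac rm\Big)\omega^r=-\frac12-\frac1{\omega-1}=\frac i2\cot\frac{\pi k}m. \tag{2.3}$$

Thus $\|S\|\le\theta\|J\|=s$. □

## 3. Main Results

We begin with exact projections, in a setting that covers both (1.2) and (1.4). Our assumptions are the following.

(A1) Each $g_j:H_j\to(-\infty,+\infty]$ is proper, lower semicontinuous, and convex. Each $h_j:H_j\to\mathbb R$ is convex and has a $\mu$-Lipschitzian gradient.

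(A2) The numbers $\gamma,\mu,\theta$ are positive, $\gamma\|A_j\|^2\le\theta$ for all $j$, and $\theta+\mu<2$.

(A3) With $g(x)=\sum_jg_j(x_j)$ and $h(x)=\sum_jh_j(x_j)$, the function

$$\Phi(x)=\frac\gamma2\|Ax-b\|^2+h(x)+g(x)$$

has a nonempty set $\Omega$ of minimizers.

**Algorithm 3.1.** Take $x^0\in H$, a contraction $f$, and $\{\alpha_n\}\subset(0,1)$. Given $x^n$, compute for $j=1,\dots,m$ in turn

$$\begin{cases}w_j^n=x_j^n-\nabla h_j(x_j^n)-\gamma A_j^*r_j^n,\\ x_j^{n+1}=\operatorname{prox}_{(1-\alpha_n)g_j}\big(\alpha_nf_j(x^n)+(1-\alpha_n)w_j^n\big).\end{cases} \tag{3.1}$$

Two forms of this algorithm apply to (1.1).

- **Form (E):** $g_j=0$ and $h_j=\frac\mu2\operatorname{dist}(\cdot,C_j)^2$. This is (1.4) with $P_{C_j}$ in place of $P_{C_{j,n}}$.
- **Form (P):** $h_j=0$ and $g_j$ is the indicator function of $C_j$. This is a viscosity version of (1.2). Here $\mu$ may be taken arbitrarily small, so every $\theta<2$ is allowed.

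If (1.1) is consistent, then in both forms $\Omega$ is its solution set.

**Theorem 3.2.** *Assume (A1)–(A3), and let $f$ be a $\beta$-contraction with $\beta<\beta_*$. Let $\alpha_n\to0$, put $\kappa=\limsup_{n\to\infty}(1/\alpha_{n+1}-1/\alpha_n)$, and suppose that one of the following holds:*

*(a) $\kappa<\beta_*^2/a$;*

*(b) $\kappa<\infty$, $H$ is finite-dimensional, and the algorithm is form (E) or (P) for a consistent problem (1.1).*

*Then every sequence generated by Algorithm 3.1 converges strongly to the solution $x^*\in\Omega$ of (2.1), and $\Phi(x^n)-\min\Phi=o(\alpha_n)$.*

For example, $\alpha_n=(n+2)^{-\varrho}$ with $0<\varrho<1$ always satisfies (a). In the setting of (b), $\varrho=1$ is allowed as well.

*Proof.* Multiplying $A$ and $b$ by $\sqrt\gamma$ and subtracting a constant from $\Phi$, we may assume that $\gamma=1$ and $\min\Phi=0$. For $n\ge1$, put

$$e_n=x^n-x^*,\qquad d_n=\Delta x^n,\qquad \varphi_n=\Phi(x^n),\qquad \ell_n=\langle p,e_n\rangle,$$

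$$u_n=f(x^n)-f(x^*),\qquad k_n=\nabla h(x^n)-\nabla h(x^*),\qquad\sigma_n=\frac{\alpha_n}{1-\alpha_n}.$$

The numbers $\kappa_n=\Delta(1/\sigma_n)=\Delta(1/\alpha_n)$ are bounded above, so $\sum\sigma_n=\infty$. Also put

$$\lambda=\frac a{\beta_*^2}=\frac{a^2+s^2}a\ge a,\qquad v_n=\frac{Se_n-ae_n+\lambda u_n}{2\lambda a}.$$

Then $\|v_n\|=O(\|e_n\|)$ and $\|\Delta v_n\|=O(\|d_n\|)$. All implied constants are independent of $n$, and boundedness of $\{x^n\}$ is not assumed. The argument has five steps.

**Step 1.** We derive a distance inequality.

By (3.1), $\sigma_n(f(x^n)-x^{n+1})+w^n-x^{n+1}\in\partial g(x^{n+1})$, and

$$w^n-x^{n+1}=-Md_n-\nabla h(x^n)-A^*(Ax^n-b).$$

Hence

$$\zeta_n:=-(M-A^*A)d_n+\Delta k_n-\sigma_n(p+e_{n+1}-u_n)\in\partial\Phi(x^{n+1}). \tag{3.2}$$

For $\zeta\in\partial\Phi(y)$, Lemma 2.2 gives

$$\Phi(x)\ge\Phi(y)+\langle\zeta,x-y\rangle+\tfrac12\|A(x-y)\|^2+\tfrac1{2\mu}\|\nabla h(x)-\nabla h(y)\|^2. \tag{3.3}$$

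Taking $y=x^*$ and $\zeta=0$, we obtain

$$\|Ae_n\|+\|k_n\|=O(\sqrt{\varphi_n}). \tag{3.4}$$

By Lipschitz continuity, the left side is also $O(\|d_n\|+\sqrt{\varphi_{n+1}})$. Set

$$E_n=\|d_n\|\big(\|d_n\|+\sqrt{\varphi_{n+1}}+\sigma_n\|e_{n+1}\|\big).$$

Convexity gives $\varphi_{n+1}\le\langle\zeta_n,e_{n+1}\rangle$. We expand the right side using $M-A^*A=D+S+R^*A-A^*(R+\frac12A)$ and the relations

$$\begin{aligned}
\langle Dd_n,e_{n+1}\rangle&\ge\tfrac12\Delta\langle De_n,e_n\rangle,\\
\langle Ad_n,Re_{n+1}\rangle&=\Delta\langle Ae_n,Re_n\rangle-\langle Ae_n,Rd_n\rangle,\\
\langle\Delta k_n,e_{n+1}\rangle&=\Delta\langle k_n,e_n\rangle-\langle k_n,d_n\rangle.
\end{aligned}$$

The terms $\langle Ae_n,Rd_n\rangle$, $\langle k_n,d_n\rangle$, $\langle(R+\frac12A)d_n,Ae_{n+1}\rangle$, and $\sigma_n\langle\Delta u_n,e_{n+1}\rangle$ are all $O(E_n)$. Therefore

$$\begin{aligned}
&\Delta\big[\tfrac12\langle De_n,e_n\rangle+\langle Ae_n,Re_n\rangle-\langle k_n,e_n\rangle\big]\\
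&\quad\le-\varphi_{n+1}+\langle d_n,Se_{n+1}\rangle-\sigma_n\ell_{n+1}-\sigma_n\langle e_{n+1}-u_{n+1},e_{n+1}\rangle+O(E_n).
\end{aligned} \tag{3.5}$$

**Step 2.** We derive an energy inequality.

Apply (3.3) with $x=x^n$, $y=x^{n+1}$, and $\zeta=\zeta_n$. Since $M+M^*=2D+A^*A$,

$$\Delta\varphi_n\le-a\|d_n\|^2+\langle\Delta k_n,d_n\rangle-\tfrac1{2\mu}\|\Delta k_n\|^2-\sigma_n\langle p+e_{n+1}-u_n,d_n\rangle.$$

Put $Y_n=\|d_n-\sigma_nv_{n+1}\|^2/\sigma_n$. Young's inequality gives

$$\langle\Delta k_n,d_n\rangle-\tfrac1{2\mu}\|\Delta k_n\|^2\le\tfrac\mu2\sigma_nY_n+\sigma_n\langle\Delta k_n,v_{n+1}\rangle.$$

Moreover, $\langle\Delta k_n,v_{n+1}\rangle=\Delta\langle k_n,v_n\rangle-\langle k_n,\Delta v_n\rangle$, and the last term is $O(E_n)$. Dividing by $\sigma_n$, we find

$$\begin{aligned}
&\Delta\Big[\frac{\varphi_n}{\sigma_n}+\ell_n-\langle k_n,v_n\rangle\Big]\\
&\quad\le\kappa_n\varphi_{n+1}-\frac a{\sigma_n}\|d_n\|^2+\frac\mu2Y_n+\langle u_{n+1}-e_{n+1},d_n\rangle+O(E_n).
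\end{aligned} \tag{3.6}$$

**Step 3.** We combine the two inequalities.

Define

$$\begin{aligned}
V_n={}&\tfrac12\langle De_n,e_n\rangle+\tfrac{\lambda-a}2\|e_n\|^2+\lambda\frac{\varphi_n}{\sigma_n}+\lambda\ell_n\\
&+\langle Ae_n,Re_n\rangle-\langle k_n,e_n+\lambda v_n\rangle.
\end{aligned}$$

Add (3.5), $\lambda$ times (3.6), and $\lambda-a$ times the inequality $\frac12\Delta\|e_n\|^2\le\langle e_{n+1},d_n\rangle$. The inner products with $d_n$ sum to $2\lambda a\langle d_n,v_{n+1}\rangle$, and

$$-\frac{\lambda a}{\sigma_n}\|d_n\|^2+2\lambda a\langle d_n,v_{n+1}\rangle=-\lambda aY_n+\sigma_n\lambda a\|v_{n+1}\|^2.$$

Since $S$ is skew, $\|Se_n+ae_n\|\le\sqrt{\lambda a}\,\|e_n\|$. Also, $\lambda\|u_n\|\le\sqrt{\lambda a}\,(\beta/\beta_*)\|e_n\|$. Consequently, for every $n$,

$$\lambda a\|v_n\|^2+\langle u_n,e_n\rangle=\frac{\|Se_n+ae_n+\lambda u_n\|^2}{4\lambda a}\le(1-\delta)\|e_n\|^2,$$

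where $\delta=1-\frac14(1+\beta/\beta_*)^2$. The hypothesis $\beta<\beta_*$ says exactly that $\delta>0$.

Let $Z_n=Y_n+\sigma_n\|e_{n+1}\|^2+\varphi_{n+1}$. Then $\|d_n\|=O(\sqrt{\sigma_nZ_n})$, so $E_n=O(\sqrt{\sigma_n}Z_n)$. We arrive at

$$\begin{aligned}
\Delta V_n\le{}&-\lambda\Big(a-\frac\mu2\Big)Y_n-\delta\sigma_n\|e_{n+1}\|^2-(1-\lambda\kappa_n)\varphi_{n+1}\\
&-\sigma_n\ell_{n+1}+o(Z_n),
\end{aligned} \tag{3.7}$$

where $a-\mu/2>0$ by (A2).

**Step 4.** We show that, for some $c>0$ and all large $n$,

$$\Delta V_n\le-cZ_n-\sigma_n\ell_{n+1}+o(\sigma_n). \tag{3.8}$$

In case (a), this follows from (3.7) and $\lambda\kappa<1$.

In case (b), $\sqrt\Phi$ is convex and lower semicontinuous. We claim that for each $\varepsilon>0$ there is $K_\varepsilon$ such that

$$\operatorname{dist}(x,\Omega)\le\varepsilon(1+\|x-x^*\|)+K_\varepsilon\sqrt{\Phi(x)},\qquad\forall x\in H. \tag{3.9}$$

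If not, for each $k\ge1$ choose $y^k$ violating (3.9) with the constant $k$, and put $t_k=\|y^k-x^*\|$. Then $\sqrt{\Phi(y^k)}\le t_k/k$ and $\operatorname{dist}(y^k,\Omega)>\varepsilon(1+t_k)$. A cluster point of $\{y^k\}$ would lie in $\Omega$, which is impossible. So $t_k\to\infty$, and we may assume that $(y^k-x^*)/t_k\to y$. Convexity and lower semicontinuity of $\sqrt\Phi$ give $x^*+ty\in\Omega$ for all $t\ge0$. Thus $\operatorname{dist}(y^k,\Omega)=o(t_k)$, a contradiction. This proves (3.9).

By (3.2), $\|\zeta_n\|^2=O(\sigma_n(Z_n+\sigma_n))$. Also, $\sigma_n(1+\|e_{n+1}\|)^2\le2(Z_n+\sigma_n)$. Hence

$$\varphi_{n+1}\le\|\zeta_n\|\operatorname{dist}(x^{n+1},\Omega)\le K(\varepsilon+K_\varepsilon\sqrt{\sigma_n})(Z_n+\sigma_n),$$

with $K$ independent of $\varepsilon$. Therefore $\varphi_{n+1}=o(Z_n+\sigma_n)$. Since $\kappa_n$ is bounded above, (3.7) again gives (3.8).

**Step 5.** We prove convergence.

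Let $U_n=\|e_n\|^2+\varphi_n/\sigma_n$. By (3.4), the last two terms of $V_n$ are $O(\sqrt{\sigma_n}U_n)$. So there are $c',K'>0$ such that

$$c'U_n\le V_n-\lambda\ell_n\le K'U_n \tag{3.10}$$

for large $n$. Since $\sigma_n/\sigma_{n+1}=1+\kappa_n\sigma_n\le2$ eventually, we also have $Z_n\ge\frac12\sigma_nU_{n+1}$.

The function $\Phi$ is weakly lower semicontinuous, so Lemma 2.4 gives $\ell_n\ge[\ell_n]_+-o(1+U_n)$. Thus (3.8) and (3.10) yield, for some $c''>0$,

$$\Delta V_n\le-\sigma_n\Big(\frac c4U_{n+1}+[\ell_{n+1}]_+\Big)+o(\sigma_n)\le-c''\sigma_n[V_{n+1}]_++o(\sigma_n).$$

It follows that $(1+c''\sigma_n)[V_{n+1}]_+\le[V_n]_++o(\sigma_n)$, and Lemma 2.3 gives $[V_n]_+\to0$. Finally, (3.10) and Lemma 2.4 show that $V_n\ge\frac{c'}2U_n-o(1)$. Hence $U_n\to0$, which proves both assertions. □

The next theorem shows that $\beta_*$ cannot be increased, even when each $f_j$ depends only on its own block.

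**Theorem 3.3.** *Let $m\ge3$, $\gamma>0$, and $0<\theta<2$. Take $H_0=H_j=C_j=\mathbb C$, $A_j=\sqrt{\theta/\gamma}\,I$, $b=0$, and $g=h=0$, so that (3.1) coincides with (1.4). For every $\beta\in[\beta_*,1)$, there is a $\beta$-contraction $f(x)=\phi x$, $\phi\in\mathbb C$, for which $x^*=0$ and the following statements hold for every $\{\alpha_n\}\subset(0,1)$.*

*(i) If $\beta>\beta_*$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$, then $\|x^n\|\to\infty$ for a nonempty open set of initial points.*

*(ii) If $\beta=\beta_*$ and $\sum\alpha_n^2<\infty$, then $\liminf\|x^n\|>0$ for a nonempty open set of initial points.*

*Proof.* Normalize $\gamma=1$, and let $d_n$ and $\sigma_n$ be as above.

**Step 1.** We choose $\phi$.

Put $\nu_k=a+i\frac\theta2\cot\frac{\pi k}m$ for $1\le k<m$, so that $\nu_1=a+is$. Let

$$\phi=(1+\varepsilon)\frac a{\bar\nu_1},\qquad\rho_k=\operatorname{Re}\frac{1-\phi}{\nu_k}.$$

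Then $|\phi|=(1+\varepsilon)\beta_*$ and $\rho_1=-\varepsilon a/|\nu_1|^2$. For $\varepsilon=0$ and $k\ge2$,

$$\rho_k=\frac{as(s-\operatorname{Im}\nu_k)}{|\nu_1\nu_k|^2}>0.$$

In case (ii), take $\varepsilon=0$. In case (i), take $\varepsilon>0$ so small that $|\phi|\le\beta$ and $\rho_k>0$ for $k\ge2$.

**Step 2.** We introduce coordinates.

Let $(\cdot,\cdot)$ be the Hermitian product of $\mathbb C^m$, linear in its first argument. With the vectors $y_k$ from the proof of Lemma 2.5, define

$$z_0(x)=Ax,\qquad z_k(x)=(Mx,y_k)/\nu_k\quad(1\le k<m).$$

Here $D=aI$, $S=\theta J$, and $Ay_k=0$ for $k\ge1$. By (2.2) and (2.3), $z_k(x)=(x,y_k)+O(|z_0(x)|)$. Thus $z_0,\dots,z_{m-1}$ are linear coordinates on $\mathbb C^m$. Write $z_k^n=z_k(x^n)$.

The iteration is

$$Md_n+A^*Ax^n+\sigma_n\big(d_n+(1-\phi)x^n\big)=0,$$

so $\|d_n\|=O(|z_0^n|+\sigma_n\|x^n\|)$. When $\sigma_n=0$, each block update multiplies $Ax$ by $1-\theta$. This observation, and pairing with $y_k$, give

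$$\begin{aligned}
z_0^{n+1}&=(1-\theta)^mz_0^n+O(\sigma_n\|x^n\|),\\
z_k^{n+1}&=\Big(1-\sigma_n\frac{1-\phi}{\nu_k}\Big)z_k^n+O(\sigma_n|z_0^n|+\sigma_n^2\|x^n\|).
\end{aligned}$$

**Step 3.** We estimate the quadratic form $Q=|z_1|^2-\sum_{k\ne1}|z_k|^2$.

Take squared moduli above, and apply Young's inequality to the errors $O(\sigma_n|z_0^n|\|x^n\|)$. For some $q<1$, some $K>0$, and all large $n$,

$$\begin{aligned}
Q(x^{n+1})\ge{}&(1-2\rho_1\sigma_n-K\sigma_n^2)|z_1^n|^2-q|z_0^n|^2\\
&-\sum_{k\ge2}(1-2\rho_k\sigma_n+K\sigma_n^2)|z_k^n|^2.
\end{aligned}$$

Since $\rho_1\le0<\rho_k$ for $k\ge2$, there is $N$, independent of $x^0$, such that

$$Q(x^{n+1})\ge(1-2\rho_1\sigma_n-K\sigma_n^2)Q(x^n),\qquad n\ge N,$$

with all factors positive. Their product diverges to $+\infty$ in case (i), and has a positive limit in case (ii).

It remains to arrange that $Q(x^N)>0$. In the update of block $j$, the coefficient of $x_j^n$ is $\alpha_n\phi+(1-\alpha_n)(1-\theta)$. It is nonzero because $\phi$ is not real. Hence $x^0\mapsto x^N$ is a linear bijection, and $Q(x^N)>0$ for a nonempty open set of initial points. □

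Theorems 3.2 and 3.3 give the following characterization.

**Corollary 3.4.** *Fix $m\ge2$, $\beta\in[0,1)$, positive numbers $\gamma,\mu,\theta$ with $\theta+\mu<2$, and $\alpha_n=(n+2)^{-\varrho}$ with $\frac12<\varrho<1$. Each of the forms (E) and (P) converges strongly to $x^*$ for all consistent problems (1.1) with $\gamma\max_j\|A_j\|^2\le\theta$, all $\beta$-contractions, and all initial points if and only if $\beta<\beta_*$. Equivalently,*

$$\theta<\frac{2\sqrt{1-\beta^2}}{\sqrt{1-\beta^2}+\beta\cot(\pi/m)}.$$

*For $\theta=1$, the condition is $\beta<\sin(\pi/m)$.*

We now turn to the relaxed algorithm. Here neither a small contraction constant nor small steps ensure convergence.

**Theorem 3.5.** *Let $m=3$, $b=0$, and $\mu,\gamma>0$ with $\mu+\gamma\le1$. There exist operators $A_j$ of norm one on $H_j=\mathbb R^3$, sublinear functions $c_j:H_j\to\mathbb R$, and $\bar\alpha\in(0,1)$ with the following properties.*

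*(i) The only solution of (1.1) is $0$.*

*(ii) For every contraction $f$, there is a nonempty open set of initial points from which the iterates of (1.4) grow exponentially in norm, for every $\{\alpha_n\}\subset[0,\bar\alpha]$ and every choice of subgradients in (1.3).*

*Proof.* The sweep will turn each correction through a fixed angle in the plane $\ker A$. The half-spaces will supply almost tangential corrections, which are then turned outward. Notation introduced in this proof is local to it.

**Step 1.** We define the operators.

Write $x_j=(z_j,t_j)\in\mathbb C\times\mathbb R$. Let $\omega=e^{-2\pi i/3}$ and

$$Ax=(Bz,t)\in\mathbb C^2\times\mathbb R^3,\qquad Bz=\tfrac1{\sqrt2}(z_1+\omega z_2+\omega^2z_3,\ z_1-z_2).$$

Then $\|A_j\|=1$ and $\ker B=\mathbb C(1,1,1)$. Let $N$ be the identity plus the strictly lower triangular part of $\gamma B^*B$. The sum of the entries of $N$ is

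$$\nu=3+\tfrac\gamma2(\bar\omega-2),\qquad\text{so that}\quad\operatorname{Im}\nu>0.$$

Put $\ell(z)=\nu^{-1}\sum_j(Nz)_j$. Since $\ell(1,1,1)=1$, we have $z_j=\ell(z)+O(\|Bz\|)$.

Consider one sweep $x\mapsto x^+$ of (1.4) with $\alpha_n=0$. Writing $x_j-P_{C_{j,n}}x_j=(G_j,-T_j)$, we have

$$N(z^+-z)=-\gamma B^*Bz-\mu G,\qquad t_j^+=(1-\gamma)t_j+\mu T_j. \tag{3.11}$$

It follows that, for some $q_0<1$,

$$\ell(z^+)=\ell(z)-\frac\mu\nu\sum_jG_j,\qquad\|Bz^+\|\le q_0\|Bz\|+O(\|G\|). \tag{3.12}$$

The identity comes from summing the components of the first equation in (3.11). For the inequality, linearity reduces us to $G=0$. In that case, Lemma 2.5 for the columns of $\sqrt\gamma B$ gives

$$\gamma\|Bz^+\|^2\le\gamma\|Bz\|^2-(2-\gamma)\|z^+-z\|^2,$$

while (3.11) gives $\|Bz\|=O(\|z^+-z\|)$.

**Step 2.** We define the constraints.

Let $\psi_j=2\pi j/3$ and

$$\Sigma_j(\chi)=\{\varrho e^{i(\psi_j+\varphi)}:\varrho\ge0,\ \chi\le\varphi\le\pi-\chi\}.$$

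The three sectors $\Sigma_j(\pi/6)$ cover $\mathbb C$. Let $d_j$ be the distance to the convex cone $\Sigma_j(\pi/8)$. For small $\delta>0$, put $\varepsilon=\delta^{2/3}$ and define, for $y\in\mathbb C$ and $t\in\mathbb R$,

$$p_j(y)=\delta\max_{0\le\vartheta\le\pi}e^{-\vartheta\cot\delta}\operatorname{Im}\big(e^{i(\psi_j+\vartheta)}\bar y\big),$$

$$c_j(y,t)=\max\{p_j(y),\ \varepsilon d_j(y)-t\}.$$

These functions are sublinear, and $0\le p_j(y)\le\delta|y|$.

Let $y=|y|e^{i(\psi_j+\varphi)}$ be a nonzero point of $\Sigma_j(\pi/12)$, and let $\delta<\pi/12$. The function $e^{-\vartheta\cot\delta}\sin(\vartheta-\varphi)$ has the unique maximizer $\vartheta=\varphi+\delta$ on $[0,\pi]$. Hence $p_j$ is differentiable at $y$, and its gradient is a positive multiple of

$$\mathbf n(y)=-ie^{i\delta}y/|y|.$$

Moreover,

$$p_j(y)\ge2\eta|y|,\qquad\text{where }\eta=\tfrac12\delta e^{-\pi\cot\delta}\sin\delta. \tag{3.13}$$

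A solution of (1.1) has $t_j=0$, and hence $d_j(z_j)=p_j(z_j)=0$. By (3.13), $z_j=0$. This proves (i).

**Step 3.** We compute the corrections on a suitable cone.

Put $q=\mu/(\mu+\gamma)$ and $s_0=\frac13(1-q)\sin(\pi/24)$. Let $\mathcal K$ consist of the points with $r:=|\ell(z)|>0$ and

$$\|Bz\|\le\sqrt\delta\,r,\qquad-\eta r\le t_j\le\varepsilon\big(qd_j(z_j)+s_0r\big),\quad j=1,2,3. \tag{3.14}$$

In Steps 3 and 4, $O$ and $o$ refer to $\delta\to0$, uniformly over $x\in\mathcal K$ and the subgradients. In particular, $z_j=\ell(z)+o(r)$. Since $c_j$ is sublinear, when $c_j(x_j)>0$ the subgradient $\xi$ gives

$$(G_j,-T_j)=\frac{\langle\xi,x_j\rangle}{\|\xi\|^2}\,\xi.$$

Put $b_j=\varepsilon d_j(z_j)-t_j$. There are two cases.

*Case 1: $b_j>p_j(z_j)$.* Then $\xi=(\varepsilon w,-1)$ with $|w|\le1$, and $0<b_j=O(\varepsilon r)$. Hence

$$G_j=O(\varepsilon^2r)=o(\delta r),\qquad0\le T_j\le b_j.$$

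*Case 2: $b_j\le p_j(z_j)$.* Then $z_j\in\Sigma_j(\pi/12)$. Otherwise $d_j(z_j)\ge|z_j|\sin(\pi/24)$, and (3.14) would give

$$b_j\ge\varepsilon s_0(3|z_j|-r)>\delta|z_j|\ge p_j(z_j)$$

for small $\delta$. Thus $\xi$ is a positive multiple of

$$\xi'=(s_1\mathbf n(z_j)+s_2\varepsilon w,\ -s_2),$$

where $w\in\partial d_j(z_j)$, $s_1,s_2\ge0$, $s_1^2+s_2^2=1$, and $s_2=0$ unless $b_j=p_j(z_j)$. We have $\|\xi'\|=1+O(\varepsilon)$ and

$$\langle\xi',x_j\rangle=s_1|z_j|\sin\delta+s_2b_j\in[0,2\delta|z_j|].$$

With $\tau_j=s_1\langle\xi',x_j\rangle/(|z_j|\sin\delta)\in[0,3]$, it follows that

$$G_j=-i\tau_j\delta\,\ell(z)+o(\delta r),\qquad0\le T_j=O(\delta r).$$

For at least one $j$, we have $\ell(z)\in\Sigma_j(\pi/6)$, and hence $d_j(z_j)=0$. For this $j$, (3.13) gives $b_j\le\eta r<p_j(z_j)$. So Case 2 holds with $s_2=0$ and $\tau_j=1$.

**Step 4.** We show that the sweep increases $r$ and maps $\mathcal K$ strictly into itself.

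By Step 3 and (3.12),

$$\ell(z^+)=\ell(z)\Big(1+\frac{i\mu\tau\delta}\nu+o(\delta)\Big)\quad\text{for some }\tau\in[1,9].$$

Now $\operatorname{Re}(i/\nu)=\operatorname{Im}\nu/|\nu|^2>0$ and $\|G\|=O(\delta r)$. So there is $c>0$ such that, for small $\delta$,

$$|\ell(z^+)|\ge(1+2c\delta)r,\qquad\|Bz^+\|\le\tfrac{1+q_0}2\sqrt\delta\,r. \tag{3.15}$$

In Case 1, the relations $\mu+\gamma\le1$ and $\mu=(\mu+\gamma)q$ give

$$t_j^+\le(1-\gamma-\mu)t_j+\mu\varepsilon d_j(z_j)\le\varepsilon\big(qd_j(z_j)+(1-\gamma)s_0r\big).$$

In Case 2, the last upper bound holds up to an error $O(\delta r)=o(\varepsilon r)$. In both cases $T_j\ge0$, and $\|z^+-z\|=O(\sqrt\delta\,r)$ by (3.11). Hence, for small $\delta$,

$$-(1-\gamma)\eta r\le t_j^+\le\varepsilon\big(qd_j(z_j^+)+(1-\tfrac\gamma2)s_0r\big). \tag{3.16}$$

**Step 5.** We restore the viscosity term.

Fix such a $\delta$. By (3.15) and (3.16), $x^+$ satisfies each inequality in (3.14) with a margin of at least a fixed positive multiple of $r$. All functions in these inequalities are Lipschitzian.

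The corrections $(G_j,T_j)$ depend only on $x$ and the chosen subgradients. Thus a parameter $\alpha_n\in[0,1]$ changes the outcome of the sweep by $O(\alpha_n(\|x\|+\|f(x)\|))$. If $x\in\mathcal K$ and $r\ge\|f(0)\|$, this change is $O(\alpha_nr)$, with a constant independent of $f$.

Consequently, for sufficiently small $\bar\alpha$, an orbit starting in $\mathcal K\cap\{r\ge\|f(0)\|\}$ stays there and satisfies

$$|\ell(z^n)|\ge(1+c\delta)^n|\ell(z^0)|.$$

This set contains a neighborhood of the point $z=(\varrho,\varrho,\varrho)$, $t=0$, for any $\varrho>\|f(0)\|$. This proves (ii). □

The divergence is due to the relaxation. Take the same problem and step sizes, $\alpha_n=\bar\alpha/(n+1)$, and any $\beta<\sqrt3/2$. By Theorem 3.2(b), algorithm (1.4) with exact projections converges to $0$ from every initial point.

Both counterexamples exploit the asymmetry of the sweep. We finish by removing it, without additional evaluations of $f$ or of the subgradients.

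**Algorithm 3.6.** Take $x^0\in H$. Given $x^n$, compute

$$G_j^n=x_j^n-P_{C_{j,n}}x_j^n,\qquad q^n=\mu G^n+\alpha_n(x^n-f(x^n)).$$

Start from $y=x^n$. For $j=1,\dots,m$ and then for $j=m,\dots,1$, replace $y_j$ by

$$y_j-q_j^n-\gamma A_j^*(Ay-b).$$

Let $x^{n+1}$ be the final value of $y$.

**Theorem 3.7.** *Suppose that (1.1), with $C_j=\{c_j\le0\}$ as in (1.3), has a nonempty solution set $\Omega$. Let $\gamma>0$, $\gamma\|A_j\|^2\le\theta$ for all $j$, and $0<\mu<1-\theta/2$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then, for every contraction $f$, Algorithm 3.6 converges strongly to the solution $x^*\in\Omega$ of (2.1).*

*Proof.* Normalize $\gamma=1$, and put

$$e_n=x^n-x^*,\qquad F_n=x^n-f(x^n),$$

$$\Xi_n=A^*Ae_n+\mu G^n,\qquad\Gamma_n=\|Ae_n\|^2+\mu\|G^n\|^2.$$

If $y$ is the outcome of the forward sweep, then

$$M(y-x^n)=-(\Xi_n+\alpha_nF_n),\qquad M^*(x^{n+1}-y)=(M-A^*A)(y-x^n).$$

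Since $M+M^*-A^*A=2D$, we obtain

$$e_{n+1}=e_n-W^{-1}(\Xi_n+\alpha_nF_n),\qquad W=\tfrac12MD^{-1}M^*. \tag{3.17}$$

Let $\tau=2-\mu/a\in(1,2)$. Expanding $(M-\tau D)D^{-1}(M-\tau D)^*\ge0$ gives

$$2W\ge\tau A^*A+\tau(2-\tau)D\ge\tau(A^*A+\mu I).$$

Thus $\|x\|_W=\langle Wx,x\rangle^{1/2}$ is an equivalent norm. By the Cauchy–Schwarz inequality, $\langle\Xi_n,x\rangle^2\le\frac2\tau\Gamma_n\|x\|_W^2$ for all $x$, so

$$\langle W^{-1}\Xi_n,\Xi_n\rangle\le\frac2\tau\Gamma_n.$$

Because $x_j^*\in C_{j,n}$, we have $\langle\Xi_n,e_n\rangle\ge\Gamma_n$. If $f$ is a $\beta$-contraction, we also have $\langle F_n,e_n\rangle\ge(1-\beta)\|e_n\|^2+\langle p,e_n\rangle$. Put $U_n=\|e_n\|^2+\Gamma_n/\alpha_n$. Since $2/\tau<2$, (3.17) and Young's inequality give, for some $c>0$,

$$\|e_{n+1}\|_W^2\le\|e_n\|_W^2-\alpha_n\big(cU_n+2\langle p,e_n\rangle\big)+O\big(\alpha_n^2(1+\|e_n\|^2)\big).$$

Along a weakly convergent subsequence with $\Gamma_n\to0$, we have $Ax^n\to b$ and $c_j(x_j^n)\le\|\xi_j^n\|\|G_j^n\|\to0$. By weak lower semicontinuity of $c_j$, the limit lies in $\Omega$. Lemma 2.4 therefore applies and yields

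$$\|e_{n+1}\|_W^2\le(1-c'\alpha_n)\|e_n\|_W^2+o(\alpha_n)$$

for some $c'>0$ and all large $n$. By Lemma 2.3, $e_n\to0$. □
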